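# A short proof of the local oracle inequality in X-ray tomography

Claude

*Autonomous unpublished manuscript*

In stochastic X-ray tomography, a function $f$ on $\mathbb R^d$ has to be recovered from noisy values of its Radon transform at random points. Cavalier (2001) showed that a band-limited kernel estimator, with bandwidth selected by Lepski's rule, satisfies a pointwise oracle inequality for every bounded $f$ supported in the unit ball. We give a shorter proof, for the same estimator and the same range of tuning constants. A deterministic argument reduces the problem to the second moment of one random variable, which is bounded by a geometric series. The resulting inequality is non-asymptotic.

*Keywords:* Lepski's method; oracle inequality; Radon transform

## 1. Introduction

A tomographic device gives access to an image only through its integrals over hyperplanes; see Natterer (1986). In the statistical model of Korostelev and Tsybakov (1991), $n$ hyperplanes are drawn at random and each integral is measured with a Gaussian error. Kernel estimators then attain the minimax rate on Sobolev classes, provided that the bandwidth is matched to the smoothness of the image.

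Cavalier (2001) selected the bandwidth from the data, separately at each point, by the method of Lepskii (1990) and Lepski *et al.* (1997). His main result, Theorem 2 of that paper, compares the risk of the resulting estimator with that of an ideal bandwidth, without any smoothness assumption. This is the theorem that we reprove.

The difficulty lies in the event that the selected bandwidth is too small. The original proof splits this event according to the selected value and the comparison that failed. On each piece it applies the Cauchy–Schwarz inequality, and then needs a fourth-moment bound and an asymptotic large-deviation estimate. Abhishek and Arya (2020) follow the same scheme for the exponential Radon transform in the plane. A similar splitting is used for robust regression by Reiß *et al.* (2009). For non-asymptotic analyses of Lepski-type rules in Gaussian models, see Birgé (2001) and Spokoiny and Willrich (2019). Here the design is random, so the estimators are not Gaussian.

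Shorter arguments are known for the rule of Goldenshluger and Lepski (2011), which minimizes a penalized criterion. Its error is bounded, for every realization, in terms of the largest excess of the noise over a threshold; see Lepski (2018) for an abstract version and Bertin and Klutchnikoff (2026) for a recent pointwise one. Brenner Miguel and Steck (2023) apply that rule in emission tomography, for densities with an integrable Fourier transform. These results concern a different estimator and do not contain Cavalier's theorem.

We borrow the maximal excess from this second line of work and apply it to Cavalier's rule. The observation that makes this possible is that, on a geometric grid, one failed comparison bounds the noise level *of the selected estimator* by the excess and the bias. The splitting, the Cauchy–Schwarz step and the fourth moments then become unnecessary. Since no square root of a probability is taken, a crude bound on a Laplace transform suffices, and it is valid down to the smallest bandwidth. Both assertions of the theorem follow from one inequality, so the intermediate result on the oracle (Theorem 1 of Cavalier 2001) is not needed either.

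Section 2 describes the estimator and states the result as Theorem 1, with the Sobolev rate as a corollary. The proofs are in Section 3.

## 2. Model and results

Let $d\ge2$ and $D=2d-1$. Denote by $\rho_d$ the surface area of the unit sphere $S^{d-1}$, and by $\mu_d$ the volume of the unit ball of $\mathbb R^{d-1}$. For $L>0$, let $B(L)$ be the set of Borel functions $f:\mathbb R^d\to[-L,L]$ that vanish outside the unit ball. The Radon and Fourier transforms of $f$ are

$$Rf(s,u)=\int_{\langle y,s\rangle=u}f(y)\,dy,\qquad \hat f(\omega)=\int_{\mathbb R^d} f(y)e^{i\langle\omega,y\rangle}dy .$$

The data are

$$Y_i=Rf(s_i,u_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

together with the design points $(s_i,u_i)$. These points are uniform on $S^{d-1}\times[-1,1]$, the errors are $\mathcal N(0,\sigma^2)$, and all are independent. Put $\tau^2=\mu_d^2L^2+\sigma^2$. For $f\in B(L)$ we have $(Rf)^2+\sigma^2\le\tau^2$.

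Fix $x\in\mathbb R^d$. For $\delta>0$, set

$$K_\delta(u)=\frac{2\rho_d}{(2\pi)^{d}}\int_0^{1/\delta}r^{d-1}\cos(ur)\,dr,\qquad 
\bar f_\delta=\frac1n\sum_{i=1}^nK_\delta(\langle s_i,x\rangle-u_i)Y_i,\qquad f_\delta=E_f\bar f_\delta ,$$

where the argument $x$ is suppressed. For $\eta\le\delta$, the noise levels are

$$v^2(\delta)=\frac{c^*\delta^{-D}}{n},\qquad v^2(\delta,\eta)=\frac{\tau^2}{2n}\|K_\eta-K_\delta\|_2^2,\qquad\text{where } c^*=\frac{\tau^2\rho_d^2}{(2\pi)^{D}D}.$$

We allow $\delta=\infty$, with $K_\infty=0$. Since $u_1$ has density $1/2$ on $[-1,1]$, every $g\in L_2(\mathbb R)$ satisfies

$$E\,g^2(\langle s_1,x\rangle-u_1)\le\tfrac12\|g\|_2^2. \tag{1}$$

**Lemma 1.** *Let $f\in B(L)$, $0<\eta<\delta\le\infty$ and $g=K_\eta-K_\delta$. Then*

$$\operatorname{var}_f(\bar f_\eta-\bar f_\delta)\le v^2(\delta,\eta)=v^2(\eta)-v^2(\delta),\qquad 
\|g\|_\infty^2\le\frac{4}{\pi D\eta}\|g\|_2^2. \tag{2}$$

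**Proof.** The variance bound follows from (1) and $E_f(Y_1^2\mid s_1,u_1)\le\tau^2$. Write $A=2\rho_d(2\pi)^{-d}$ and $q=\eta/\delta$. The definition of $K_\delta$ and Plancherel's identity give

$$\|g\|_\infty=\frac{A(1-q^d)}{d\,\eta^{d}},\qquad \|g\|_2^2=\frac{\pi A^2(1-q^D)}{D\,\eta^{D}}.$$

The second formula gives the equality in (2). The last inequality follows from $(1-q^d)^2\le1-q^D$ and $D\le2d$. $\square$

We now recall Cavalier's estimator. Fix $a>1$ and $c_2>8D$. Given the largest bandwidth $\delta_n^*$, put

$$N=n\delta_n^*,\qquad \delta_n^-=\frac{\log N}{n},\qquad 
\Delta_n=\{a^{-j}\delta_n^*:j=0,1,\dots\}\cap[\delta_n^-,\delta_n^*].$$

We assume that $a\delta_n^-\le\delta_n^*\le1$ and that $N\ge N_0$ for some fixed $N_0>1$. The second condition is left implicit in Cavalier (2001). The Remark at the end of Section 3 shows that the theorem is false without it. Let

$$\lambda(\delta)=\max\Big\{1,\Big(c_2\log\frac{\delta_n^*}{\delta}\Big)^{1/2}\Big\},\qquad 
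w(\delta)=v(\delta)\lambda(\delta),\qquad \psi(\delta,\eta)=w(\delta)+v(\delta,\eta)\lambda(\eta).$$

The function $w$ is decreasing. The estimator is $f^*(x)=\bar f_{\bar\delta}$, where

$$\bar\delta=\max\{\delta\in\Delta_n:\ |\bar f_\delta-\bar f_\eta|\le\psi(\delta,\eta)\text{ for all }\eta\in\Delta_n,\ \eta\le\delta\}. \tag{3}$$

Its risk is compared with two benchmarks. For $h\in\Delta_n$, let

$$b(h)=\max\{|f_\eta-f(x)|:\ \eta\in\Delta_n,\ \eta\le h\}.$$

The ideal bandwidth $\delta_n$ is the largest $h\in\Delta_n$ with $b(h)\le w(h)/2$, and $\delta_n=\delta_n^-$ if there is no such $h$. The second benchmark is

$$r_n(x,f)=\inf_{\delta_n^-\le\delta\le1}\Big\{\sup_{0<\eta\le\delta}(f_\eta-f(x))^2+v^2(\delta)\log n\Big\}.$$

Throughout, $C$ denotes constants that depend only on $a$, $d$, $c_2$ and $N_0$.

**Theorem 1** (Cavalier 2001, Theorem 2). *For all $n$ and $\delta_n^*$ as above, all $L,\sigma>0$, $f\in B(L)$ and $x\in\mathbb R^d$,*

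$$E_f[(f^*(x)-f(x))^2]\le C\,v^2(\delta_n)\lambda^2(\delta_n). \tag{4}$$

*If $\delta_n^*=1$ and $n\ge3$, then also*

$$E_f[(f^*(x)-f(x))^2]\le C\,r_n(x,f). \tag{5}$$

The rate on Sobolev classes, which is Theorem 3 of Cavalier (2001), is a direct consequence. For $\beta>d/2$ and $Q>0$, let $H(\beta,Q)$ consist of the continuous functions supported in the unit ball with $\int(1+|\omega|^2)^\beta|\hat f(\omega)|^2d\omega\le Q$.

**Corollary 1.** *If $\delta_n^*=1$, then, uniformly in $x\in\mathbb R^d$ and $f\in H(\beta,Q)\cap B(L)$,*

$$E_f[(f^*(x)-f(x))^2]=O\Big(\Big(\frac{\log n}{n}\Big)^{(2\beta-d)/(2\beta+d-1)}\Big).$$

## 3. Proofs

Put $\gamma=(8D/c_2)^{1/2}<1$. For $\eta<\delta$ in $\Delta_n$, define the standardized noise in a comparison, and the maximal excess over all such pairs:

$$\xi_{\delta,\eta}=\frac{(\bar f_\eta-\bar f_\delta)-(f_\eta-f_\delta)}{v(\delta,\eta)},\qquad 
T=\max_{\eta<\delta}\,v(\delta,\eta)\big(|\xi_{\delta,\eta}|-\gamma\lambda(\eta)\big)_+ .$$

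The selection rule enters only through the following deterministic lemma.

**Lemma 2.** *Let $\kappa=(1-\gamma)(1-a^{-D})^{1/2}$. For every $h\in\Delta_n$,*

$$|f^*(x)-\bar f_h|\le2w(h)+(1+\kappa^{-1})\big(T+2b(h)\big).$$

**Proof of Lemma 2.** If $\bar\delta\ge h$, then (3) and (2) give $|f^*(x)-\bar f_h|\le\psi(\bar\delta,h)\le2w(h)$, as usual in Lepski's method.

Suppose that $\bar\delta<h$, and put $Z=T+2b(h)$. By the definitions of $T$ and $b$,

$$|\bar f_\delta-\bar f_\eta|\le\gamma\,v(\delta,\eta)\lambda(\eta)+Z\qquad\text{for all }\eta<\delta\le h\text{ in }\Delta_n. \tag{6}$$

The grid point $\delta=a\bar\delta\le h$ fails the condition in (3). Thus $|\bar f_\delta-\bar f_\eta|>v(\delta,\eta)\lambda(\eta)$ for some grid point $\eta\le\bar\delta$. By (2), $v^2(\delta,\eta)\ge(1-a^{-D})v^2(\eta)$, so (6) yields

$$Z\ge(1-\gamma)v(\delta,\eta)\lambda(\eta)\ge\kappa\,w(\eta)\ge\kappa\,w(\bar\delta).$$

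A second application of (6), to the pair $\bar\delta<h$, gives $|f^*(x)-\bar f_h|\le w(\bar\delta)+Z\le(1+\kappa^{-1})Z$. $\square$

**Lemma 3.** *For $f\in B(L)$, we have $E_fT^2\le Cv^2(\delta_n^*)$.*

**Proof of Lemma 3.** If $N<e$, then $\delta_n^*/\delta_n^-\le e/\log N_0$. The grid then has at most $C$ points, and (2) gives $E_fT^2\le\sum_{\eta<\delta}v^2(\eta)\le Cv^2(\delta_n^*)$.

Assume now that $N\ge e$. Fix $\eta<\delta$ in $\Delta_n$, and put

$$g=K_\eta-K_\delta,\qquad \ell=D\log(\delta_n^*/\eta),\qquad t=\sqrt\ell/2 .$$

Since $n\eta\ge\log N\ge1$, we have $\ell\le D\log N\le Dn\eta$.

The variable $t\xi_{\delta,\eta}$ is a sum of $n$ independent copies of $X-E_fX$, where

$$X=\theta Y_1,\qquad \theta=\frac{t\,g(\langle s_1,x\rangle-u_1)}{n\,v(\delta,\eta)}.$$

By (2) and (1),

$$z:=\frac{\tau^2\theta^2}{2}=\frac{\ell\,g^2(\langle s_1,x\rangle-u_1)}{4n\|g\|_2^2}
\qquad\text{satisfies}\qquad z\le\frac{\ell}{\pi Dn\eta}<\frac13,\qquad Ez\le\frac{\ell}{8n}.$$

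As $\varepsilon_1$ is Gaussian and $\cosh y\le e^{y^2/2}$,

$$E_f(\cosh X\mid s_1,u_1)=\cosh\big(\theta Rf(s_1,u_1)\big)\,e^{\sigma^2\theta^2/2}\le e^{z}\le1+\tfrac65z .$$

The last step holds by convexity, because $e^{1/3}<7/5$. We now use $\log y\le y-1$, as in the classical proof of Bennett's inequality, and then $1-y\le e^{-y}$:

$$\log E_fe^{t\xi_{\delta,\eta}}\le nE_f(e^X-1-X)\le2nE_f(\cosh X-1)\le\tfrac{12}{5}\,nEz\le\tfrac{3}{10}\,\ell .$$

The same bound holds for $-\xi_{\delta,\eta}$. Since $\gamma\lambda(\eta)\ge\sqrt{8\ell}$ and $y_+^2\le t^{-2}e^{ty}$ for all real $y$,

$$E_f\big(|\xi_{\delta,\eta}|-\gamma\lambda(\eta)\big)_+^2\le\frac{2}{t^2}\,e^{3\ell/10-t\sqrt{8\ell}}
=\frac8\ell\,e^{(3/10-\sqrt2)\ell}\le\frac8\ell\,e^{-11\ell/10}.$$

For $\eta=a^{-j}\delta_n^*$ there are $j$ grid points $\delta>\eta$. Moreover, $\ell=jD\log a$ and $v^2(\delta,\eta)\le v^2(\eta)=e^{\ell}v^2(\delta_n^*)$. Bounding the maximum in $T^2$ by a sum, we obtain

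$$E_fT^2\le\frac{8\,v^2(\delta_n^*)}{D\log a}\sum_{j\ge1}a^{-jD/10}\le Cv^2(\delta_n^*).\qquad\square$$

**Proof of Theorem 1.** Write $\mathcal R=E_f[(f^*(x)-f(x))^2]$, and let $h\in\Delta_n$. Lemma 1 with $\delta=\infty$ gives $E_f(\bar f_h-f(x))^2\le b^2(h)+v^2(h)$. Since $v(\delta_n^*)\le v(h)\le w(h)$, Lemmas 2 and 3 imply

$$\mathcal R\le C\big(b^2(h)+w^2(h)\big)\qquad\text{for every }h\in\Delta_n. \tag{7}$$

Both benchmarks also allow the endpoint $\delta_n^-$, which need not lie on the grid. We treat it with the same rough bias estimate as Cavalier (2001). As $Rf(s,u)=0$ for $|u|>1$, Fubini's theorem and polar coordinates give

$$f_h=\frac1{2\rho_d}\int_{S^{d-1}}\int_{\mathbb R^d}K_h(\langle s,x-y\rangle)f(y)\,dy\,ds
=(2\pi)^{-d}\int_{|\omega|\le1/h}\hat f(\omega)e^{-i\langle\omega,x\rangle}d\omega. \tag{8}$$

Since $\|\hat f\|_2\le CL$, it follows that $f_h^2\le CL^2h^{-d}$. For $h=\min\Delta_n$ we therefore have $b^2(h)\le Cc^*(\delta_n^-)^{-d}$. On the other hand, $\log N\le\sqrt N$ implies $\lambda^2(\delta_n^-)\ge c_2\log(N/\log N)\ge\log N=n\delta_n^-$. Hence

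$$w^2(\delta_n^-)\ge c^*(\delta_n^-)^{2-2d}\ge c^*(\delta_n^-)^{-d},$$

and (7) with $h=\min\Delta_n$ gives

$$\mathcal R\le Cw^2(\delta_n^-). \tag{9}$$

If some grid point satisfies $b(h)\le w(h)/2$, then (4) follows from (7) with $h=\delta_n$. Otherwise (4) is (9).

Finally, let $\delta_n^*=1$, $n\ge3$ and $\delta\in[\delta_n^-,1]$. Let $h$ be the largest element of $\Delta_n\cup\{\delta_n^-\}$ not exceeding $\delta$. Then $h\ge\delta/a$ and $h\ge1/n$, so $w^2(h)\le c_2a^Dv^2(\delta)\log n$. By (7) or (9),

$$\mathcal R\le C\Big(\sup_{0<\eta\le\delta}(f_\eta-f(x))^2+v^2(\delta)\log n\Big).$$

Taking the infimum over $\delta$ proves (5). $\square$

**Proof of Corollary 1.** Since $\beta>d/2$, the function $\hat f$ is integrable. By (8), Fourier inversion and the Cauchy–Schwarz inequality,

$$(f_\eta-f(x))^2\le Q\int_{|\omega|>1/\eta}|\omega|^{-2\beta}d\omega=\frac{Q\rho_d}{2\beta-d}\,\eta^{2\beta-d}.$$

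Take $\delta=(\log n/n)^{1/(2\beta+d-1)}$ in the definition of $r_n(x,f)$ and apply (5). $\square$

**Remark.** The condition $N\ge N_0$ cannot be weakened to $N>1$. Take $f=0$ and $x=0$, fix $n\ge2$, and let $N\downarrow1$. Then $\delta_n=\delta_n^*$, so $w(\delta_n)$ stays bounded, while $h=\min\Delta_n\to0$.

Consider the event that $|u_1|\le h$, that $|u_i|\ge1/2$ for $i\ge2$, and that $1\le\varepsilon_i\le2$ for all $i$. Its probability is proportional to $h$. On this event, uniformly in $\delta\in[ah,\infty]$, the value $(K_h-K_\delta)(u_1)$ is at least a constant times $h^{-d}$, because the cosine in the integral is at least $\cos1$. Integration by parts gives $(K_h-K_\delta)(u_i)=O(h^{1-d})$ for $i\ge2$.

Since $\psi(\delta,h)\le2w(h)=o(h^{-d})$ on the grid, for small $h$ the rule selects $\bar\delta=h$ on this event, and $f^*(0)$ is of order $h^{-d}$. The risk is thus at least a constant times $h^{1-2d}$, which is unbounded.
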